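# Asymptotics for convex M-estimators with mixed rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a convex M-estimator with square-integrable loss and non-degenerate score behaves, in slow and fast components alike, as the minimiser of the population risk tilted by one Gaussian vector. The risk need only be differentiable at its unique minimiser. No Hessian, local expansion or Donsker condition is used. After a linear perturbation of order $O_P(1)$ of the summed loss, the approximation holds in total variation. For the unperturbed estimator it holds jointly for all components whose rates exceed the slowest rate by a factor $o(n)$, and this range cannot be enlarged. We then find all limit laws which a single component can have at a polynomial rate up to $n$. We also prove that the bootstrap is consistent for such a component if and only if the component is asymptotically linear. The pair of quantile and expected shortfall is a special case.

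## 1 Introduction

Quantile and expected shortfall (ES) can be estimated together by minimising a scoring function of Fissler and Ziegel (2016). The two components of this M-estimator may behave very differently. Zwingmann and Holzmann (2016) showed that the ES stays asymptotically normal at rate $\sqrt n$ when the quantile converges slowly and has a non-normal limit. Their main difficulty is that no single normalisation of the criterion captures both components. This difficulty is common when a risk is flatter in some directions than in others, and it raises the question of what the fast components do in general.

For a real parameter the irregular case is well understood. Smirnov (1952) classified the limit laws of sample quantiles, and Ferger (2025) extended his theory to real minimisers of convex U-processes. In several dimensions, Haberman (1989), Niemiro (1992) and Hjort and Pollard (1993) proved asymptotic normality for convex losses whose risk has a nonsingular Hessian, and Brunel (2025) added constraints. Knight (1998a) obtained non-normal limits when the rescaled criterion converges. Radchenko (2008) developed a general method for mixed rates. It does not need convexity, but his theorem for M-estimators assumes an expansion of the risk in homogeneous terms and equicontinuity of several remainder processes.

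These multivariate limit theorems prescribe the local shape of the risk. One cannot avoid this by a routine appeal to the estimating equations, because subgradients of convex losses need not obey a uniform law of large numbers, even in dimension two (Tian and Royset, 2025).

We remove the shape assumptions for convex losses. Let $Q(w)$ minimise $M(\theta)-w\cdot\theta$, where $M$ is the risk. This is the M-quantile map of Koltchinskii (1997). We couple the estimator with $Q(W/\sqrt n)$ for a Gaussian vector $W$. If the slowest component fluctuates on the scale $s_n$, the coupling is accurate in every direction down to the scale $s_n/n$. Within this range, which is sharp, mixed-rate asymptotics reduce to the study of the deterministic map $Q$.

The proof starts from an exact formula for the density of an estimator, as in Koenker and Bassett (1978), Skovgaard (1990) and Almudevar, Field and Robinson (2000). Portnoy (2012) combined such a formula with a local limit theorem for regression quantiles with smooth densities. The version with a random linear term is known from differential privacy (Chaudhuri, Monteleoni and Sarwate, 2011). Our additional step is to expand the Jacobian in mixed discriminants. All terms are nonnegative, and those involving distinct observations already carry almost all of the probability. Hence the empirical Hessian never has to be compared with its mean.

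Section 2 introduces the setting and Section 3 states the results. Section 4 works out two examples, and Section 5 discusses limitations. All proofs are in Section 6.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B_a$ for the open ball of radius $a$ about the origin, and $\Rightarrow$ for weak convergence. The letter $c$ denotes constants which do not depend on $n$. The probability space is enlarged whenever auxiliary randomisation is needed.

## 2 Estimation by convex minimisation

Let $Z,Z_1,Z_2,\dots$ be i.i.d. and let $\Theta\subset\mathbb R^d$ be open and convex. The real-valued loss $m(\theta,z)$ is convex in $\theta\in\Theta$ and measurable in $z$.

**Assumption [A].** For some $\theta_0\in\Theta$, the variables $m(\theta,Z)-m(\theta_0,Z)$, $\theta\in\Theta$, are square integrable. Their mean $M(\theta)$ has the unique minimiser $\theta_0$ and is differentiable at $\theta_0$.

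Fix a closed ball $K$ about $\theta_0$ of radius $r\le1$ such that the closed ball of radius $2r$ lies in $\Theta$. Choose measurably
$$
\hat\theta_n\in\operatorname*{argmin}_{\theta\in K}C_n(\theta),\quad C_n(\theta)=\sum_{i=1}^n m(\theta,Z_i),\qquad Q(w)\in\operatorname*{argmin}_{\theta\in K}\{M(\theta)-w\cdot\theta\}.
$$
Let $L(z)$ be one plus the Lipschitz constant of $m(\cdot,z)$ on the ball of radius $2r$. The following facts are standard.

**Proposition 1.** *Let [A] hold.*

*a. We have $\mathbb EL(Z)^2<\infty$. Almost surely $m(\cdot,Z)$ is differentiable at $\theta_0$, and its gradient $\psi(Z)$ has mean zero.*

*b. The minimiser $Q(w)$ is unique for almost every $w$, and $h\mapsto u\cdot Q(w+hu)$ is nondecreasing for all $u,w$. Further, $Q(w)\to\theta_0$ as $w\to0$, and $\hat\theta_n\to\theta_0$ almost surely.*

By consistency and convexity, the choice of $K$ has no asymptotic effect. Put
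$$
\Sigma=\operatorname{Cov}\psi(Z),\qquad \Delta_n=-n^{-1/2}\sum_{i=1}^n\psi(Z_i).
$$

**Assumption [B].** The matrix $\Sigma$ is nonsingular.

**Example 1.** Let $Y$ have a distribution function $F$ which is continuous and strictly increasing at its $\alpha$-quantile $q_\alpha$. Suppose that $\mathbb E[Y^21_{Y\le0}]<\infty$, and let $es_\alpha$ be the lower tail ES. Up to a term depending only on $y$, the scoring function used by Zwingmann and Holzmann is
$$
(\alpha+G(x_2))\big(\alpha^{-1}(x_1-y)_+-x_1\big)+x_2G(x_2)-\mathcal G(x_2),
$$
where $\mathcal G'=G>0$ and $G'>0$. It need not be convex in $(x_1,x_2)$. As in Huber's (1981) treatment of concomitant scale, put $\theta_2=\alpha+G(x_2)$ and $\theta_1=\theta_2(x_1-q_\alpha)$. The scoring function becomes
$$
m(\theta,y)=\alpha^{-1}\big(\theta_1+\theta_2(q_\alpha-y)\big)_+-\theta_1-\theta_2q_\alpha+\mathcal G^*(\theta_2-\alpha),
$$
where $\mathcal G^*$ is the convex conjugate. This loss is convex and satisfies [A], with
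$$
\psi(y)=\big(\alpha^{-1}1_{y\le q_\alpha}-1,\ \alpha^{-1}(q_\alpha-y)_+-q_\alpha+es_\alpha\big).
$$
Assumption [B] holds because $Y$ is not constant on $\{Y\le q_\alpha\}$.

## 3 Joint asymptotic theory for slow and fast components

The main result is a coupling which involves no normalising sequence.

**Theorem 2.** *Let [A] and [B] hold. There are an absolutely continuous random vector $\zeta$, independent of the data and not depending on $n$, and random vectors*
$$
W_n\sim\mathcal N(0,\Sigma),\qquad W_n=\Delta_n+o_P(1),
$$
*such that $T_n=Q(W_n/\sqrt n)$ has the following properties.*

*a. The minimiser $\tilde\theta_n$ of $C_n(\theta)-\zeta\cdot\theta$ over $K$ satisfies $P(\tilde\theta_n=T_n)\to1$.*

*b. Let $s_n>0$ and $b_n\in\mathbb R^d$ be such that $T_n-b_n=O_P(s_n)$. Then*
$$
\hat\theta_n-T_n=O_P(s_n/\sqrt n).\tag{1}
$$
*Moreover, whenever $n\delta_n/s_n\to\infty$,*
$$
\sup_{|u|=1}\ \sup_{x\in\mathbb R}\ P\big(u\cdot T_n\le x,\ u\cdot\hat\theta_n>x+\delta_n\big)\to0.\tag{2}
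$$

Since $T_n\to\theta_0$ in probability, one can always take $s_n\to0$. Thus (2) always holds with $\delta_n=1/n$. Replacing $u$ by $-u$ gives the bound in the opposite direction.

**Remark.** If $M$ is differentiable near $\theta_0$, part a implies that $\sqrt n\,\nabla M(\tilde\theta_n)$ converges to $\mathcal N(0,\Sigma)$ in total variation. So $\nabla M$ plays the role which the probability integral transform plays for sample quantiles. Some perturbation is needed, as the mean of lattice variables shows. The same example shows that the order in (1) is optimal.

**Corollary 3.** *In the setting of Theorem 2, let $A_n$ be $p\times d$ matrices with $\|A_n\|s_n=o(n)$, and let $x_n\in\mathbb R^p$. If one of the sequences $A_n\hat\theta_n-x_n$ and $A_nT_n-x_n$ is tight, then*
$$
A_n(\hat\theta_n-T_n)=o_P(1).
$$
*In particular, one of them converges in distribution if and only if the other does, and the limits agree. This applies to every sequence with $\|A_n\|=O(n)$.*

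For instance, suppose that $A_n$ is invertible and $A_n(T_n-\theta_0)\Rightarrow\mu$. Then we may take $s_n=\|A_n^{-1}\|$. It follows that $A_n(\hat\theta_n-\theta_0)\Rightarrow\mu$ as soon as the ratio of the fastest to the slowest rate is $o(n)$. This threshold is exact.

**Proposition 4.** *There is a bivariate problem satisfying [A] and [B], with bounded $L$ and $s_n=n^{-1/2}$, in which the second coordinates of $n^{3/2}(\hat\theta_n-\theta_0)$ and $n^{3/2}(T_n-\theta_0)$ converge along a common subsequence to different laws. Hence $o(n)$ cannot be replaced by $O(n)$ in Corollary 3.*

We next describe the possible limits of one component. For a sample quantile at rate $n^{\gamma/2}$, Smirnov's limits are the laws of $\kappa_+N_+^\gamma-\kappa_-N_-^\gamma$, with $N$ standard normal and $\kappa_\pm\ge0$. A single nuisance parameter makes the class infinite-dimensional.

**Theorem 5.** *Let $d\ge2$ and $0<\gamma\le2$. For a probability law $\mu$ on $\mathbb R$ the following are equivalent.*

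*a. There are a $d$-dimensional problem satisfying [A] and [B] and a unit vector $u$ such that $n^{\gamma/2}u\cdot(\hat\theta_n-\theta_0)\Rightarrow\mu$.*

*b. The law $\mu$ is that of*
$$
R^\gamma g(N/R),
$$
*where $N\sim\mathcal N(0,1)$, $R\sim\chi_{d-1}$, and the random nondecreasing function $g:\mathbb R\to\mathbb R$ are independent.*

Normal limits at rate $\sqrt n$ arise from $g(t)=\sigma t$. Constant functions give $R^\gamma\xi$ for an arbitrary independent variable $\xi$. Conditioning on $g$ and $N/R$ shows that every limit is absolutely continuous away from zero, and has unbounded support unless it is the point mass at zero.

Finally, let $\hat\theta_n^*$ be the estimator computed from an $n$-out-of-$n$ bootstrap sample.

**Theorem 6.** *Let [A] and [B] hold, let $|u|=1$ and $0<a_n=O(n)$, and let $W\sim\mathcal N(0,\Sigma)$. The following are equivalent.*

*a. For some law $\mu$ we have $a_nu\cdot(\hat\theta_n-\theta_0)\Rightarrow\mu$, and the conditional law of $a_nu\cdot(\hat\theta_n^*-\hat\theta_n)$ given the data converges weakly to $\mu$ in probability.*

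*b. There are $v_n\in\mathbb R^d$ such that $v_n^\top\Sigma v_n$ converges and $a_nu\cdot(\hat\theta_n-\theta_0)=v_n\cdot\Delta_n+o_P(1)$.*

*c. There are $v_n\in\mathbb R^d$ such that $v_n^\top\Sigma v_n$ converges and $a_nu\cdot(Q(W/\sqrt n)-\theta_0)=v_n\cdot W+o_P(1)$.*

*In that case $\mu$ is a centred, possibly degenerate, normal law.*

In particular, if $u\cdot Q$ is differentiable at the origin, then $u\cdot\hat\theta_n$ is asymptotically normal at rate $\sqrt n$ and can be bootstrapped. The other components may converge arbitrarily slowly and need not have a limit law.

**Remark.** Related characterisations of bootstrap consistency are due to Beran (1997) for locally asymptotically normal models, Knight (1998b) for sample quantiles, and Fang and Santos (2019) for directionally differentiable functionals. Theorem 6 assumes no directional derivative of the functional, and it does not presuppose that the component is asymptotically a function of $\Delta_n$.

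**Example 2** (Example 1 continued). In the original coordinates the tilted risk is, up to a constant,
$$
\theta_2\Big[\alpha^{-1}\int_{q_\alpha}^{x_1}(F(t)-\alpha)\,dt-w_1(x_1-q_\alpha)-es_\alpha-w_2\Big]+\mathcal G^*(\theta_2-\alpha).
$$
Minimising first in $x_1$ and then in $\theta_2$ gives, for small $w$,
$$
x_1=F^{-1}(\alpha+\alpha w_1),\qquad x_2=es_\alpha+w_2+\int_0^{w_1}\big(F^{-1}(\alpha+\alpha t)-q_\alpha\big)\,dt.\tag{3}
$$
The integral is $o(|w_1|)$, so the second coordinate of $Q$ is differentiable at the origin. Theorem 6 and the delta method recover the asymptotic normality of the empirical ES. They also give consistency of its $n$-out-of-$n$ bootstrap, for which Zwingmann and Holzmann reported evidence from simulations.

## 4 Examples

### 4.1 Expected shortfall when the density vanishes at the quantile

Take $\alpha=1/2$ and $F(x)=((x-1)^3+1)/2$ on $[0,2]$. By (3), the Gaussian model for the centred and rescaled ES is
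$$
W_{n,2}+\tfrac34n^{-1/6}|W_{n,1}|^{4/3},\qquad W_{n,1}\sim\mathcal N(0,1).
$$
Its mean is about $0.623\,n^{-1/6}$. The table compares this value with the simulated means in Table 2 of Zwingmann and Holzmann (2016).

| $n$ | $10^2$ | $10^3$ | $10^4$ | $5\cdot10^4$ | $10^5$ | $10^6$ |
|---|---|---|---|---|---|---|
| Simulated mean | 0.28 | 0.20 | 0.14 | 0.09 | 0.10 | 0.07 |
| Gaussian model | 0.29 | 0.20 | 0.13 | 0.10 | 0.09 | 0.06 |

The model reproduces the slowly vanishing bias. This comparison is an illustration only, since Theorem 2 does not assert convergence of moments.

### 4.2 Quantile regression with a slow slope

Consider the $\alpha$-quantile regression of $Y$ on $(1,X)$, where $X$ is bounded and symmetric and $P(X=0)=p\in(0,1)$. For $t$ in a fixed neighbourhood of zero, let
$$
P(Y\le t\mid X=0)=\alpha+ft,\qquad P(Y\le t\mid X=x)=\alpha+\kappa(t)\quad(x\ne0),
$$
where $\kappa(t)=\kappa_+t_+^3-\kappa_-t_-^3$ and $f,\kappa_\pm>0$. Then [A] and [B] hold with $\theta_0=0$, and near zero
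$$
\nabla M(\theta)=\big(pf\theta_1+\mathbb E[\kappa(\theta_1+\theta_2X)1_{X\neq0}],\ \mathbb E[X\kappa(\theta_1+\theta_2X)]\big).
$$
Since $\theta\cdot\nabla M(\theta)\ge c|\theta|^4$, the solution of $\nabla M(\theta)=w/\sqrt n$ is $O(n^{-1/6})$. The first equation then gives $\theta_1=O(n^{-1/2})$, so $\theta_1$ is negligible inside $\kappa$. Solving the two equations and applying Corollary 3 yields
$$
\sqrt n\,\hat\theta_{n,1}\Rightarrow\frac{W^{(1)}-\varrho\,|W^{(2)}|}{pf},\qquad \varrho=\frac{\kappa_+-\kappa_-}{\kappa_++\kappa_-}\,\frac{\mathbb E|X|^3}{\mathbb EX^4},
$$
where $(W^{(1)},W^{(2)})\sim\mathcal N(0,\Sigma)$. The intercept is always $\sqrt n$-consistent. By Theorem 6, the bootstrap is consistent for it exactly when $\kappa_+=\kappa_-$.

## 5 Conclusions and discussion

For convex losses, the joint behaviour of slow and fast components is determined by the risk and the covariance of the score, provided that the rates differ by a factor $o(n)$. At the factor $n$, arithmetic properties of the score can enter the limit. The ES is insensitive to an irregular quantile because the second function in (3) is differentiable at the origin. Section 4.2 and Theorem 5 show that $\sqrt n$-consistency alone does not give such insensitivity.

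Our results concern independent observations, a fixed dimension and finite variances. We give no rate for the error probabilities in Theorem 2. An extension to time series would need a substitute for the factorisation of expected mixed discriminants in Step 2 below.

## 6 Proofs

Throughout we take $\theta_0=0$.

### 6.1 Proofs of Propositions 1 and 4

*Proof of Proposition 1.* By convexity, $L(z)-1$ is at most a constant times the maximum of $|m(\theta,z)-m(0,z)|$ over a fixed finite subset of $\Theta$. Hence $L(Z)$ is square integrable.

The one-sided derivatives of $m(\cdot,Z)$ at zero in the coordinate directions $e_j$ and $-e_j$ have a nonnegative sum. By [A] and dominated convergence, this sum has mean zero. So all partial derivatives exist almost surely, which for a convex function implies differentiability. Also $\mathbb E\psi(Z)=\nabla M(0)=0$.

The minimisers defining $Q(w)$ form the subdifferential of the finite convex function $w\mapsto\max_K\{w\cdot\theta-M(\theta)\}$. This gives monotonicity and uniqueness almost everywhere. Finally, $M(\theta)-w\cdot\theta$ converges to $M$ uniformly on $K$ as $w\to0$. So does $(C_n-C_n(0))/n$, almost surely as $n\to\infty$. The minimisers therefore converge to zero. ∎

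The following construction is used twice. Let $\Phi:\mathbb R^d\to\mathbb R$ be differentiable, strictly convex and superlinear, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. Let $Z$ be centred with identity covariance, and put
$$
m(\theta,z)=\Phi^*(\theta)-\theta\cdot z.\tag{4}
$$
Then [A] and [B] hold and $Q=\nabla\Phi$ near zero. With probability tending to one, $\hat\theta_n=\nabla\Phi(\bar Z_n)$, where $\bar Z_n$ is the sample mean.

*Proof of Proposition 4.* Let $Z$ be uniform on $\{-1,1\}^2$ and put $n_j=4^{j^2}$. Take a smooth function $\chi\ge0$, not identically zero, with compact support in $\{1<|w|<2\}$. For $\eta>0$ define
$$
\Phi(w)=\tfrac12w_1^2+|w|^4+\eta\sum_{j\ge1}n_j^{-3/2}\,w_2\cos(\pi n_jw_1)\,\chi(\sqrt{n_j}\,w).
$$
The summands have disjoint supports. The derivatives $\partial_{11},\partial_{12},\partial_{22}$ of the $j$th summand are $O(1)$, $O(n_j^{-1/2})$ and $O(n_j^{-1})$, respectively. On its support, the Hessian of the first two terms dominates $\operatorname{diag}(1,4/n_j)$.

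Hence for small $\eta$ the Hessian of $\Phi$ is positive definite away from zero. Also $|\nabla\Phi(w)|\le c|w|$ near zero. So (4) applies, with $s_n=n^{-1/2}$.

For $n=n_j$ large and $w$ in a fixed compact set not containing zero,
$$
n^{3/2}\partial_2\Phi(w/\sqrt n)=4|w|^2w_2+\eta\cos(\pi\sqrt n\,w_1)\,h(w),\qquad h(w)=\partial_2\big(w_2\chi(w)\big).
$$
At $w=\sqrt n\bar Z_n$ the cosine equals one, because $n\bar Z_{n,1}$ is even. At $w=W\sim\mathcal N(0,I)$ it converges jointly with $W$ to $\cos U$, where $U$ is independent of $W$ and uniform on $[0,2\pi]$. By Gaussian integration by parts, the means of the two limit laws differ by
$$
\eta\,\mathbb Eh(W)=\eta\,\mathbb E\big[(W^{(2)})^2\chi(W)\big]>0.\qquad∎
$$

### 6.2 General auxiliary results

Let $\omega_\rho(z)$ be the Lipschitz constant of $\theta\mapsto m(\theta,z)-\psi(z)\cdot\theta$ on $B_\rho$. It is at most $2L(z)$. It tends to zero with $\rho$ for almost every $z$, since the subdifferential of a convex function is continuous at a point of differentiability.

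To cover the bootstrap, in Sections 6.2 and 6.3 we allow the common law of $Z_1,\dots,Z_n$ to depend on $n$. The symbols $\mathbb E$, $M$ and $Q$ then refer to this law, and $\Delta_n$ is formed with $\bar\psi=\psi-\mathbb E\psi(Z)$. We use only the following conditions.

* **(C1)** $L(Z)^2$ is uniformly integrable.
* **(C2)** $\operatorname{Cov}\psi(Z)\to\Sigma$, which is nonsingular, and $\lim_{\rho\to0}\limsup_n\mathbb E\omega_\rho(Z)^2=0$.
* **(C3)** $M$ converges uniformly on $K$ to a function whose unique minimiser is zero.

They hold for a fixed law under [A] and [B]. By the strong law of large numbers, they also hold for almost every sequence of empirical laws drawn from it.

Let $\beta$ be a smooth probability density supported in $B_1$. For $0<\varepsilon<r$ put
$$
m^\varepsilon(\theta,z)=\int m(\theta-\varepsilon x,z)\beta(x)\,dx+\tfrac\varepsilon2|\theta|^2.
$$
Write $g_\theta(z)$ and $H_\theta(z)$ for its gradient and Hessian. On $K$ the Hessian is positive definite, $|g_\theta|\le L$, and $|m^\varepsilon-m|\le\varepsilon L$. Put
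$$
C_n^\varepsilon(\theta)=\sum_im^\varepsilon(\theta,Z_i),\qquad M^\varepsilon(\theta)=\mathbb E[m^\varepsilon(\theta,Z)-m(0,Z)].
$$
For fixed $\varepsilon$, each derivative of $m^\varepsilon$ is bounded by a multiple of $L$, so we may differentiate under the expectation. Let $\bar g_\theta=g_\theta-\nabla M^\varepsilon(\theta)$. By (C2), if $\varepsilon=\varepsilon_n\to0$ and $\rho_n\to0$, then
$$
\sup_{|\theta|\le\rho_n}\mathbb E|\bar g_\theta(Z)-\bar\psi(Z)|^2\to0.\tag{5}
$$

The first lemma is a local limit theorem with band-limited smoothing, in the manner of Stone (1965). Let $\varphi$ be the density of $\mathcal N(0,\Sigma)$.

**Lemma 7.** *There is a strictly positive Schwartz probability density $k$ with the following property. If $\varepsilon=\varepsilon_n\to0$ and $\rho_n\to0$, then uniformly in $|\theta|\le\rho_n$, $x\in\mathbb R^d$ and $n/3\le j\le n$,*
$$
n^{d/2}\,\mathbb E\,k\Big(\sqrt n\,x+\sum_{i=1}^{n-d}\bar g_\theta(Z_i)\Big)=\varphi(x)+o(1),\tag{6}
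$$
$$
n^{d/2}\,\mathbb E\,k\Big(x+\sum_{i=1}^{j}\bar g_\theta(Z_i)\Big)=O(1).\tag{7}
$$

*Proof.* Let $\chi_\theta$ be the characteristic function of $\bar g_\theta(Z)$. By (C1), the remainder in its second-order expansion is $o(|t|^2)$, uniformly in $\theta$, $\varepsilon$ and $n$. By (5) the covariance tends to $\Sigma$. Hence there are $t_0,c>0$, not depending on the two sequences, such that $|\chi_\theta(t)|\le e^{-c|t|^2}$ for $|t|\le t_0$ and large $n$.

Take a nonzero, real, even, smooth function supported in $B_{t_0/4}$. Let $k_0$ be the normalised square of its Fourier transform. This density is real analytic and thus positive almost everywhere. So $k=k_0*k_0$ is strictly positive, and its Fourier transform $\hat k$ vanishes outside $B_{t_0}$. Fourier inversion gives
$$
\mathbb E\,k\Big(x+\sum_{i\le j}\bar g_\theta(Z_i)\Big)=(2\pi)^{-d}\int\hat k(t)e^{it\cdot x}\chi_\theta(t)^j\,dt.
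$$
The bound on $\chi_\theta$ proves (7). For (6), replace $t$ by $t/\sqrt n$ and use dominated convergence along an arbitrary sequence $|\theta_n|\le\rho_n$. ∎

The mixed discriminant $D(A_1,\dots,A_d)$ is the symmetric multilinear form on symmetric matrices with $D(A,\dots,A)=\det A$. It is nonnegative when all arguments are positive semidefinite (Bapat, 1989). Differentiating $\det(A+tI)$ at $t=0$ shows that, for invertible $A$,
$$
\operatorname{tr}(A^{-1})\det A=d\,D(A,\dots,A,I).\tag{8}
$$

**Lemma 8.** *Let $f_1,\dots,f_d$ be smooth convex functions on an open ball, one of them with positive definite Hessian. Suppose that each $\nabla f_j$ maps the Borel set $O$ into a ball of radius $l_j>0$. Then*
$$
\int_OD(\nabla^2f_1,\dots,\nabla^2f_d)\,d\theta\le\operatorname{vol}(B_d)\,l_1\cdots l_d.
$$

*Proof.* Put $f=\sum_jf_j/l_j$. By multilinearity and nonnegativity, the integrand is at most $l_1\cdots l_d\det\nabla^2f$. The map $\nabla f$ is injective and sends $O$ into a ball of radius $d$. A change of variables finishes the proof. ∎

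### 6.3 Proofs of Theorem 2 and Corollary 3

Let $\zeta$ have the density $k$ and be independent of the data. In Steps 1–3 we use the tilt $\zeta+v_n$, where $v_n=o(\sqrt n)$ is any deterministic sequence.

**Step 1.** *The density of the smoothed estimator.*

Let $\varepsilon=\varepsilon_n\to0$, and let $\tilde\theta^\varepsilon$ minimise $C_n^\varepsilon(\theta)-(\zeta+v_n)\cdot\theta$ over $K$. The map $\nabla C_n^\varepsilon$ is a diffeomorphism of the interior of $K$ onto its image. Given the data, $\tilde\theta^\varepsilon$ therefore has on this interior the density
$$
k(\nabla C_n^\varepsilon(\theta)-v_n)\det\nabla^2C_n^\varepsilon(\theta)
=k(\nabla C_n^\varepsilon(\theta)-v_n)\sum_{i_1,\dots,i_d=1}^nD\big(H_\theta(Z_{i_1}),\dots,H_\theta(Z_{i_d})\big).\tag{9}
$$
Define
$$
V^\varepsilon=\sqrt n\,\nabla M^\varepsilon(\tilde\theta^\varepsilon),\qquad R_n(\theta)=n^{-1/2}\sum_{i=1}^n(\bar g_\theta-\bar\psi)(Z_i).
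$$
If $\tilde\theta^\varepsilon$ is an interior point, the first-order condition reads
$$
V^\varepsilon=\Delta_n-R_n(\tilde\theta^\varepsilon)+(\zeta+v_n)/\sqrt n.\tag{10}
$$

**Step 2.** *A lower bound which has almost full mass.*

We show that
$$
d_{TV}\big(\mathcal L(V^\varepsilon),\mathcal N(0,\Sigma)\big)+\mathbb E\min(1,|V^\varepsilon-\Delta_n|)\to0.\tag{11}
$$
By (C1) there are $\lambda_n\to\infty$ with $\lambda_n=o(\sqrt n)$ and $\sqrt n\,\mathbb E[L1_{L>\lambda_n}]\to0$. Put
$$
M^\circ(\theta)=\mathbb E\big[(m^\varepsilon(\theta,Z)-m(0,Z))1_{L(Z)\le\lambda_n}\big].
$$
Then
$$
0\preceq\nabla^2M^\circ\preceq\nabla^2M^\varepsilon,\qquad\sup_K\sqrt n\,|\nabla M^\circ-\nabla M^\varepsilon|\to0.\tag{12}
$$

Fix $a,\eta>0$, and let $O_n=\{\theta\in\operatorname{int}K:\sqrt n|\nabla M^\varepsilon(\theta)|<a\}$. Both $M^\varepsilon$ and $M^\circ$ converge uniformly to the limit in (C3). Their minimisers after a tilt $w/\sqrt n$ therefore tend to zero uniformly in $|w|<a$. This has three consequences for large $n$:

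* the sets $O_n$ shrink to the origin;
* $\sqrt n\nabla M^\varepsilon$ is a diffeomorphism of $O_n$ onto $B_a$;
* by (12), $\sqrt n\nabla M^\circ(O_n)$ contains $B_{a-o(1)}$.

Let $\theta\in O_n$. Condition on $Z_1,\dots,Z_d$ and suppose that $L(Z_i)\le\lambda_n$ for $i\le d$. These observations contribute $o(\sqrt n)$ to $\sum_i\bar g_\theta(Z_i)$ and to $\sqrt nR_n(\theta)$. By (6), uniformly,
$$
n^{d/2}\,\mathbb E\big[k(\nabla C_n^\varepsilon(\theta)-v_n)\mid Z_1,\dots,Z_d\big]=\varphi(\sqrt n\nabla M^\varepsilon(\theta))+o(1).\tag{13}
$$

This remains true after inserting the indicator of $\{|R_n(\theta)|\le\eta\}$. To see this, split the other observations into two halves. If $|R_n(\theta)|>\eta$, then for large $n$ one half contributes more than $\eta/3$ in norm to $R_n(\theta)$. This has probability $o(1)$ by (5). Conditionally on that half, (7) bounds the expectation of $k$ over the other half by $cn^{-d/2}$.

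Now keep in (9) only the terms with distinct indices and with $L(Z_{i_j})\le\lambda_n$ for all $j$. The discarded terms are nonnegative. There are $(1-o(1))n^d$ tuples of distinct indices, and independence and multilinearity give
$$
\mathbb E\Big[D\big(H_\theta(Z_1),\dots,H_\theta(Z_d)\big)\prod_{i\le d}1_{L(Z_i)\le\lambda_n}\Big]=\det\nabla^2M^\circ(\theta).
$$
Use (13), note that $\varphi$ is bounded below on $B_a$, and substitute $w=\sqrt n\nabla M^\varepsilon(\theta)$. Uniformly over Borel sets $A$ we obtain
$$
P\big(V^\varepsilon\in A,\ \tilde\theta^\varepsilon\in O_n,\ |R_n(\tilde\theta^\varepsilon)|\le\eta\big)\ge(1-o(1))\int_{A\cap B_a}J_n(w)\varphi(w)\,dw,\tag{14}
$$
where $J_n(w)=\det\nabla^2M^\circ(\theta)/\det\nabla^2M^\varepsilon(\theta)$.

By (12), $0\le J_n\le1$. On the other hand,
$$
\int_{B_a}J_n\,dw=n^{d/2}\int_{O_n}\det\nabla^2M^\circ\,d\theta\ge\operatorname{vol}\big(\sqrt n\nabla M^\circ(O_n)\big)\ge\operatorname{vol}(B_a)-o(1).
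$$
Thus $J_n\to1$ in $L^1(B_a)$. Letting $a\to\infty$ in (14) proves convergence in total variation. Taking $A=\mathbb R^d$ and using (10) proves the rest of (11), since $\eta$ was arbitrary.

**Step 3.** *Removing the smoothing.*

Statement (11) holds for every sequence $\varepsilon_n\to0$. Hence the upper limit of its left side as $\varepsilon\to0$, for fixed $n$, tends to zero as $n\to\infty$.

Fix $n$. Since $\zeta$ has a density, $C_n(\theta)-(\zeta+v_n)\cdot\theta$ almost surely has a unique minimiser $\tilde\theta_n(v_n)$ on $K$. Thus $\tilde\theta^\varepsilon\to\tilde\theta_n(v_n)$ almost surely as $\varepsilon\to0$. The vectors $V^\varepsilon$ are bounded, so along a subsequence
$$
(\Delta_n,\tilde\theta^\varepsilon,V^\varepsilon)\Rightarrow(\Delta_n,\tilde\theta_n(v_n),V).
$$
We realise $V$ together with the data and $\zeta$ by drawing it from its conditional law given the first two entries.

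The point $\tilde\theta^\varepsilon$ minimises $M^\varepsilon(\theta)-V^\varepsilon\cdot\theta/\sqrt n$ over $K$. In the limit, $\tilde\theta_n(v_n)$ almost surely minimises $M(\theta)-V\cdot\theta/\sqrt n$. Total variation is lower semicontinuous under weak convergence, so (11) holds with $V$ in place of $V^\varepsilon$.

A maximal coupling gives $W_n\sim\mathcal N(0,\Sigma)$ with $P(W_n\ne V)\to0$. The minimiser $Q(W_n/\sqrt n)$ is almost surely unique, so it equals $\tilde\theta_n(v_n)$ with probability tending to one. The case $v_n=0$ defines the vectors $W_n$ of the theorem and proves part a. The general case gives
$$
d_{TV}\big(\mathcal L(\tilde\theta_n(v_n)),\mathcal L(\tilde\theta_n)\big)\to0\qquad\text{whenever }v_n=o(\sqrt n).\tag{15}
$$

**Step 4.** *The effect of a bounded tilt.*

By (C3), $T_n=O_P(s_n')$ for some $s_n'\to0$. Replacing $(b_n,s_n)$ by $(0,s_n')$ whenever $s_n>s_n'$, we may assume that $s_n\to0$ and $b_n\to0$. Take $v_n=0$, and choose $\varepsilon=\varepsilon_n\le s_nn^{-3/2}$ so small that $\tilde\theta^\varepsilon-\tilde\theta_n=O_P(s_n)$. Define the convex functions
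$$
\Psi(v)=\max_K\{v\cdot\theta-C_n(\theta)\},\qquad\Psi^\varepsilon(v)=\max_K\{v\cdot\theta-C_n^\varepsilon(\theta)\}.
$$
Then $\hat\theta_n\in\partial\Psi(0)$, $\tilde\theta_n\in\partial\Psi(\zeta)$ and $\tilde\theta^\varepsilon=\nabla\Psi^\varepsilon(\zeta)$. Moreover,
$$
\sup_v|\Psi(v)-\Psi^\varepsilon(v)|\le\varepsilon\sum_iL(Z_i)=O_P(s_n/\sqrt n).\tag{16}
$$
By (C1), the event $\Omega_n=\{\max_iL(Z_i)\le\sqrt n\}$ has probability tending to one. The next estimate is proved in Section 6.3.1.

**Lemma 9.** *Let $U_n$ be deterministic open balls with radii $l_n$ which shrink to the origin. Then, for large $n$,*
$$
\mathbb E\Big[1_{\Omega_n}\int_{\{v:\nabla\Psi^\varepsilon(v)\in U_n\}}\operatorname{tr}\nabla^2\Psi^\varepsilon(v)\,k(v)\,dv\Big]\le c\,l_n/\sqrt n.
$$

Fix $\rho>0$. For $A>0$ consider the set
$$
E=\{v\in B_{2\rho+3}:|\nabla\Psi^\varepsilon(v)-b_n|>As_n\}.
$$
Its expected volume is at most $P(|\tilde\theta^\varepsilon-b_n|>As_n)/\inf_{B_{2\rho+3}}k$. By part a, for large $A$ we therefore have $\operatorname{vol}(E)<\operatorname{vol}(B_1)$ with probability as close to one as we wish.

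On this event let $|v|\le2\rho$ and $x=\nabla\Psi^\varepsilon(v)-b_n\ne0$. The unit ball about $v+2x/|x|$ contains a point $v'\notin E$. Monotonicity of the gradient gives
$$
|x|\le x\cdot(v'-v)\le(\nabla\Psi^\varepsilon(v')-b_n)\cdot(v'-v)\le3As_n.
$$
Thus $\nabla\Psi^\varepsilon$ maps $B_{2\rho}$ into $U_n=b_n+B_{4As_n}$. For large $n$ this ball lies in the interior of $K$, so $\Psi^\varepsilon$ is smooth on $B_{2\rho}$. Lemma 9 and Markov's inequality show that, on this event,
$$
\int_{B_{2\rho}}\operatorname{tr}\nabla^2\Psi^\varepsilon(v)\,dv=O_P(s_n/\sqrt n).
$$

The trace of a positive semidefinite matrix bounds its norm. Two applications of the $L^1$ Poincaré inequality, together with (16), now give a random affine function $\ell$ such that
$$
\int_{B_{2\rho}}|\Psi-\ell|\,dv=O_P(s_n/\sqrt n).
$$
The Lipschitz constant of a convex function on $B_\rho$ is at most a constant, depending on $\rho$ and $d$, times its $L^1$ norm on $B_{2\rho}$ (Evans and Gariepy, 1992, Section 6.3). So all subgradients of $\Psi$ on $B_\rho$ lie within $O_P(s_n/\sqrt n)$ of $\nabla\ell$. As $\rho$ is arbitrary and the law of $\zeta$ is fixed,
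$$
\hat\theta_n-\tilde\theta_n=O_P(s_n/\sqrt n).\tag{17}
$$
Together with part a, this proves (1).

**Step 5.** *Fast directions.*

It suffices to prove (2) along arbitrary sequences $u_n,x_n$. Put
$$
h_n=\big(s_n/(n\delta_n)\big)^{1/2}\to0,\qquad v_n=\sqrt n\,h_nu_n,\qquad\theta_n'=\tilde\theta_n(v_n).
$$
The subgradient inequalities at $0$, $\zeta$ and $\zeta+v_n$ give
$$
\begin{aligned}
\Psi(\zeta+v_n)&\ge\Psi(0)+\hat\theta_n\cdot(\zeta+v_n),\\
\Psi(0)&\ge\Psi(\zeta)-\tilde\theta_n\cdot\zeta,\\
\Psi(\zeta)&\ge\Psi(\zeta+v_n)-\theta_n'\cdot v_n.
\end{aligned}
$$
Add them, divide by $\sqrt nh_n$, and use (17). This yields
$$
u_n\cdot\hat\theta_n\le u_n\cdot\theta_n'+\frac{\zeta\cdot(\tilde\theta_n-\hat\theta_n)}{\sqrt n\,h_n}=u_n\cdot\theta_n'+O_P(h_n\delta_n).
$$
Monotonicity of $\partial\Psi$ also gives $u_n\cdot\theta_n'\ge u_n\cdot\tilde\theta_n$. Hence the probability in (2) is at most
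$$
P(u_n\cdot\tilde\theta_n\le x_n<u_n\cdot\theta_n')+o(1)=P(u_n\cdot\tilde\theta_n\le x_n)-P(u_n\cdot\theta_n'\le x_n)+o(1).
$$
This tends to zero by (15), and Theorem 2 is proved. ∎

*Proof of Corollary 3.* Let $X_n$ and $Y_n$ be corresponding coordinates of $A_nT_n-x_n$ and $A_n\hat\theta_n-x_n$. By (2), for every $\eta>0$,
$$
\sup_xP(X_n\le x,\ Y_n>x+\eta)\to0.
$$
Suppose that $Y_n-X_n>2\eta$ and that one of the two variables lies in a given bounded interval. Then $X_n\le x$ and $Y_n>x+\eta$ for one of finitely many fixed points $x\in\eta\mathbb Z$. So tightness of either sequence implies $P(Y_n-X_n>2\eta)\to0$. Apply the same argument to $-X_n$ and $-Y_n$. The last assertion follows by choosing $s_n\to0$. ∎

#### 6.3.1 Proof of the intermediate result

*Proof of Lemma 9.* Substitute $v=\nabla C_n^\varepsilon(\theta)$, so that $\nabla^2\Psi^\varepsilon(v)=\nabla^2C_n^\varepsilon(\theta)^{-1}$. By (8), the expectation in the lemma equals
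$$
d\sum_{i_1,\dots,i_{d-1}}\int_{U_n}\mathbb E\Big[1_{\Omega_n}k(\nabla C_n^\varepsilon(\theta))\,D\big(H_\theta(Z_{i_1}),\dots,H_\theta(Z_{i_{d-1}}),I\big)\Big]d\theta.\tag{18}
$$
Fix a tuple and let $J$ be its set of indices. Write $y(\theta)=1+\sqrt n|\nabla M^\varepsilon(\theta)|$. We first show that
$$
\mathbb E\big[1_{\Omega_n}k(\nabla C_n^\varepsilon(\theta))\mid Z_i,\ i\in J\big]\le c\,n^{-d/2}y(\theta)^{-d}\prod_{i\in J}1_{L(Z_i)\le\sqrt n}.\tag{19}
$$

Split the indices outside $J$ into two halves, and let $S'$ and $S''$ be the corresponding sums of $\bar g_\theta(Z_i)/\sqrt n$. On $\Omega_n$ the analogous sum over $J$ is bounded. Hence on $\Omega_n$,
$$
y(\theta)^d\le c\big(1+|S'|^d+|S''|^d+n^{-d/2}|\nabla C_n^\varepsilon(\theta)|^d\big).
$$
Multiply by $1_{\Omega_n}k(\nabla C_n^\varepsilon(\theta))$ and take conditional expectations. The first term contributes $O(n^{-d/2})$ by (7). So does the last, because $|x|^dk(x)$ is bounded.

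For the term with $S'$, replace each summand by $\bar g_\theta(Z_i)1_{L(Z_i)\le\sqrt n}/\sqrt n$, which changes nothing on $\Omega_n$. Then drop $1_{\Omega_n}$ and integrate over the second half using (7). The truncated summands are bounded, and their means and second moments are $O(1/n)$. By Rosenthal's inequality their sum has a bounded $d$th moment. So this term also contributes $O(n^{-d/2})$. The term with $S''$ is symmetric, and (19) follows.

Insert (19) into (18), and group the tuples by the partition of $\{1,\dots,d-1\}$ into blocks of equal indices. Each block allows at most $n$ choices of its index. By independence, multilinearity and nonnegativity, a singleton block together with its factor $n$ can be replaced by the matrix $n\nabla^2M^\varepsilon(\theta)$, giving an upper bound.

Now fix the observations in the remaining blocks and apply Lemma 8 on the set $\{\theta\in U_n:2^j\le y(\theta)<2^{j+1}\}$, for $j\ge0$. After taking expectations, the factors are as follows.

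* Each singleton block contributes at most $2^{j+1}\sqrt n$, which bounds $|n\nabla M^\varepsilon|$ on this set.
* Each block of size $p\ge2$ contributes at most $n\,\mathbb E[L^p1_{L\le\sqrt n}]\le n^{p/2}\,\mathbb EL^2$.
* The identity matrix is the Hessian of $|\theta|^2/2$ and contributes $l_n$.

The number of partitions depends only on $d$. Therefore (18) is at most
$$
c\sum_{j\ge0}n^{-d/2}2^{-jd}\cdot2^{j(d-1)}n^{(d-1)/2}\,l_n\le c\,l_n/\sqrt n.\qquad∎
$$

### 6.4 Proof of Theorem 5

Let $\mathcal M$ be the space of nondecreasing functions $\mathbb R\to[-\infty,\infty]$, identified when they agree almost everywhere, with convergence at continuity points of the limit. By Helly's theorem it is compact and metrisable. The evaluation $(g,t)\mapsto g(t)$ is continuous at every pair for which $g$ is continuous at $t$.

*a implies b.* Write a $\mathcal N(0,\Sigma)$ vector as $\Lambda(RU,N)$. Here $U$ is uniform on the unit sphere of $\mathbb R^{d-1}$ and independent of $(R,N)$. The matrix $\Lambda$ is chosen with $\Lambda\Lambda^\top=\Sigma$ and with $\Lambda e_d$ a positive multiple of $u$. For $\tau\in\mathbb R$ define
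$$
g_\tau(t)=e^{\gamma\tau}\,u\cdot Q\big(e^{-\tau}\Lambda(U,t)\big).
$$
This function is nondecreasing by Proposition 1. Corollary 3 gives
$$
R^\gamma g_{\tau-\log R}(N/R)=e^{\gamma\tau}u\cdot Q\big(e^{-\tau}\Lambda(RU,N)\big)\Rightarrow\mu
$$
along $\tau=\frac12\log n$. The convergence extends to all real $\tau\to\infty$, because Gaussian laws depend continuously on their scale in total variation.

Let $\tau_j$ be uniform on $[j,2j]$ and independent of $(R,N,U)$. Given these variables, the laws of $\tau_j$ and $\tau_j-\log R$ differ by at most $|\log R|/j$ in total variation. Thus $R^\gamma g_{\tau_j}(N/R)\Rightarrow\mu$, and $g_{\tau_j}$ is independent of $(R,N)$.

Along a subsequence, $g_{\tau_j}\Rightarrow g$ in $\mathcal M$. Since $N/R$ has a density, $R^\gamma g(N/R)$ has the law $\mu$. This variable is finite and the density is positive everywhere, so $g$ is almost surely real valued.

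*b implies a.* Let $b(t)=(1+t^2)^{(1+\gamma)/2}$, and consider the convex set
$$
\mathcal D=\{\Gamma\in C_c^\infty(\mathbb R):b''+\Gamma''>0\}.
$$
Every real nondecreasing function $g$ is a limit in $\mathcal M$ of functions $b'+\Gamma'$ with $\Gamma\in\mathcal D$. Indeed, take a convex Lipschitz function $f$ with $f'=g$ almost everywhere on $[-T,T]$ and $f>b$ there. Since $b$ is superlinear, $\max(f,b)-b$ has compact support. Its second derivative is at least $-b''$ in the sense of distributions. Multiplying it by $1-\eta$ and mollifying on a sufficiently small scale gives an element of $\mathcal D$. Now let $\eta\to0$ and $T\to\infty$.

By approximating an i.i.d. sample from the law of $g$, we can thus choose $\Gamma_1,\Gamma_2,\ldots\in\mathcal D$ such that the empirical laws of $b'+\Gamma_1',\dots,b'+\Gamma_j'$ converge to the law of $g$.

Define a smooth path $\tau\mapsto\Gamma(\tau,\cdot)$ in $\mathcal D$ as follows, using integers $\sigma_1<\sigma_2<\cdots$. The path vanishes for $\tau\le\sigma_1$. On $[\sigma_j,\sigma_{j+1}]$ it has period $1/j$ and vanishes near the ends of each period. It rests at each of $\Gamma_1,\dots,\Gamma_j$ for a fraction $1/(j+1)$ of the period, and moves through convex combinations in between.

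At stage $j$ the supports in $t$ lie in a fixed compact interval $I_j$. Choose the $\sigma_j$ so large that, throughout stage $j$, the following hold:

* $I_j\subset[-\tau,\tau]$;
* $\Gamma$ and its derivatives in $(\tau,t)$ up to order two are bounded by $\tau$;
* $b''+\partial_t^2\Gamma\ge1/\tau$ on $I_j$.

For $w=(x,y)\in\mathbb R^{d-1}\times\mathbb R$ and $\tau=-\log|x|$, put
$$
\Phi(w)=|x|^{1+\gamma/2}+|w|^{1+\gamma}+|x|^{1+\gamma}\,\Gamma(\tau,y/|x|),
$$
where the last term is zero for $x=0$. That term vanishes near every point $(0,y)$ with $y\ne0$, and its gradient is $O(\tau^2|x|^\gamma)$. So $\Phi$ is continuously differentiable, with $\nabla\Phi(0)=0$.

On the support of the last term, away from the origin, the second derivatives of the last two terms are $O(\tau^3|x|^{\gamma-1})$. There we also have $\partial_y^2\Phi\ge|x|^{\gamma-1}/\tau$. The Hessian in $x$ of the first term dominates $c\,e^{\gamma\tau/2}|x|^{\gamma-1}I$. Taking the Schur complement shows that $\nabla^2\Phi$ is positive definite on this set, provided $\sigma_1$ is large enough.

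Off this support, $\Phi$ agrees locally with the strictly convex sum of its first two terms. Hence $\Phi$ is strictly convex.

Use (4) with $Z\sim\mathcal N(0,I)$ and $u=e_d$. Up to an event of vanishing probability, $n^{\gamma/2}u\cdot\hat\theta_n$ is distributed as
$$
R^\gamma g_n(N/R),\qquad g_n=b'+\partial_t\Gamma\big(\tfrac12\log n-\log R,\ \cdot\,\big).
$$
The periods of the path tend to zero, the occupation laws of $b'+\partial_t\Gamma$ over one period tend to the law of $g$, and $\log R$ has a continuous density. Therefore $(R,N,g_n)\Rightarrow(R,N,g)$ with independent entries. The continuous mapping theorem completes the proof. ∎

### 6.5 Proof of Theorem 6

Put $F_n(w)=a_nu\cdot Q(w/\sqrt n)$. Statements b and c are equivalent by Corollary 3, because $W_n=\Delta_n+o_P(1)$ and the $v_n$ are bounded. Under either a or c, the sequence $F_n(W)$ converges to some law $\mu$, and so does $a_nu\cdot\hat\theta_n$. We assume this from now on.

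**Step 1.** *Reduction to the Gaussian model.*

Let $N_i',N_i''$ be i.i.d. $\mathcal N(0,\Sigma)$ and independent of the data. Let $\hat\theta_n'$ minimise $C_n(\theta)-\theta\cdot\sum_{i\le n}N_i'$ over $K$, and define $\hat\theta_n''$ in the same way.

Apply (2) conditionally on the data, with the empirical law as sampling law. This is permitted by (C1)–(C3). The corresponding vector $T_n$ has the conditional law of $\hat\theta_n'$. Since $a_n=O(n)$, the Lévy distance between the conditional laws of $a_nu\cdot\hat\theta_n^*$ and $a_nu\cdot\hat\theta_n'$ tends to zero almost surely. So in statement a we may replace $\hat\theta_n^*$ by $\hat\theta_n'$.

The triple $(\hat\theta_n,\hat\theta_n',\hat\theta_n'')$ is an M-estimator for the convex loss
$$
m(\theta,Z)+m(\theta',Z)-\theta'\cdot N'+m(\theta'',Z)-\theta''\cdot N''.
$$
This loss satisfies [A] and [B] in dimension $3d$. Its score has the covariance of $(W,W+W',W+W'')$, where $W,W',W''$ are i.i.d. $\mathcal N(0,\Sigma)$. The sequence
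$$
\big(F_n(W),F_n(W+W'),F_n(W+W'')\big)
$$
is tight, because $\mathcal N(0,2\Sigma)$ is absolutely continuous with respect to $\mathcal N(0,\Sigma)$. By Corollary 3, it can be coupled to within $o_P(1)$ of $a_n(u\cdot\hat\theta_n,u\cdot\hat\theta_n',u\cdot\hat\theta_n'')$.

For two conditionally i.i.d. variables, the conditional law converges to $\mu$ in probability if and only if the pair converges to $\mu\otimes\mu$. This is the criterion of Hoeffding (1952), and it follows by computing the first two moments of conditional expectations. Applying it to both triples shows that a is equivalent to
$$
\mathcal L\big(F_n(W+W')-F_n(W)\mid W\big)\Rightarrow\mu\quad\text{in probability}.\tag{20}
$$
Statement c implies (20), again by absolute continuity. It remains to prove the converse.

**Step 2.** *Compactness.*

Let $\Pi f(w)=\mathbb Ef(w+W')$. By (20), for every real $t$,
$$
\Pi e^{itF_n}-\hat\mu(t)e^{itF_n}\to0\quad\text{in }L^2(\mathcal N(0,\Sigma)),\tag{21}
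$$
where $\hat\mu$ is the characteristic function of $\mu$. The functions $\Pi f$ with $|f|\le1$ are uniformly bounded and uniformly Lipschitz. So $(e^{itF_n})_n$ is relatively compact in this space whenever $\hat\mu(t)\ne0$, in particular for all small $t$.

Given any subsequence, a diagonal argument yields a further one along which $e^{iF_n/j}$ converges for all large integers $j$. Since $F_n(W)$ is tight, $F_n(W)$ is Cauchy in probability along this subsequence. Denote its limit by $F(W)$.

**Step 3.** *Every limit is linear.*

After a linear change of the variable $w$, assume that $\Sigma=I$. By (21), the bounded function $f=e^{itF}$ satisfies $\Pi f=\hat\mu(t)f$ almost everywhere. Its distributional Fourier transform therefore obeys
$$
\big(e^{-|\xi|^2/2}-\hat\mu(t)\big)\hat f=0.
$$
Since $\hat f\ne0$, we must have $\hat\mu(t)=e^{-\kappa/2}$ for some $\kappa\ge0$. The quotient $(|\xi|^2-\kappa)/(e^{-|\xi|^2/2}-e^{-\kappa/2})$ extends to a smooth function. Hence $(|\xi|^2-\kappa)\hat f=0$, that is, $\operatorname{tr}\nabla^2f=-\kappa f$.

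Thus $f$ has a smooth version of modulus one, say $f=e^{iA}$ with $A$ smooth and real. The differential equation says that $A$ is harmonic and $|\nabla A|^2=\kappa$. By Liouville's theorem, $A$ is affine. So for every $t\ne0$ there are $v_t$ and $c_t$ such that
$$
F(w)-v_t\cdot w\in c_t+(2\pi/t)\mathbb Z\quad\text{for almost every }w.
$$

A nonzero linear function cannot take only countably many values almost everywhere, so $v_t=v$ does not depend on $t$. Taking $t=1/j$ for all $j$ shows that $F(w)-v\cdot w$ is almost everywhere constant. Now (21) gives $\mu=\mathcal N(0,|v|^2)$. Since $F(W)$ also has the law $\mu$, the constant is zero.

In the original coordinates, every subsequence of $F_n(W)$ therefore has a further subsequence converging in probability to some $v\cdot W$, where $v^\top\Sigma v$ is the variance of $\mu$. Choosing $v_n\cdot W$ closest to $F_n(W)$ among these variables, in a metric for convergence in probability, proves c. ∎
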